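# Matrix Sensing with the Kernel Loss: Sharp RIP Threshold, Optimal Rate and Global Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy matrix sensing under the kernel log-likelihood loss. Song and Ma (2025) bound the error of its local minimizers by a quantity that never falls below a constant, for restricted isometry (RIP) constants up to about 1/3. We prove bounds that vanish with the noise and hold up to the sharp RIP threshold, which is 1/2 at the exact rank. For $m$ Gaussian measurements of an $n\times n$ matrix and search rank $r$, we describe the whole landscape. Once $m$ is large enough, every second-order critical point whose loss is at most the loss at the origin has error $O(\sigma\sqrt{nr/m})$. Here $\sigma$ is at most the smaller of the bandwidth and the empirical standard deviation of the noise. The noise needs no moments, symmetry or density, provided the bandwidth exceeds a multiple of one of its quantile ranges. We also show that distant local minimizers exist, so no such bound can cover all local minimizers.

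## 1 Introduction

Matrix sensing asks for a matrix $M^*\succeq0$ of size $n\times n$ and rank $r^*$, given
$$y=\mathcal A(M^*)+w\in\mathbb R^m,\qquad \mathcal A(M)_i=\langle A_i,M\rangle .$$
The Burer–Monteiro approach minimizes a loss over $M=XX^\top$ with $X\in\mathbb R^{n\times r}$.

For the mean squared error (MSE), the landscape is well understood. Second-order critical points are accurate when the RIP constant is below
$$\delta^*=\frac1{1+\sqrt{r^*/r}},$$
and this threshold is sharp (Zhang, 2025; McRae and Zhang, 2026). Extensions to other losses require restricted strong convexity (Ma and Sojoudi, 2023; McRae and Zhang, 2026).

The MSE is sensitive to heavy tails. Song and Ma (2025) therefore adopt the kernel loss of Wang, Zhou and Lin (2023),
$$\hat g(M)=-\frac1m\sum_{i=1}^m\log\Big(\frac1m\sum_{j=1}^m e^{-(e_i-e_j)^2/h^2}\Big),\qquad (e_i)=y-\mathcal A(M).\tag{1}$$
Their main theorem assumes a positive definite Hessian at $M^*$, noise of norm at most $\epsilon$, and a bound on the RIP constant that they evaluate as about 1/3. It states that local minimizers satisfy
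$$\|M-M^*\|_F=O\big(\max\{1,\ \epsilon e^{-\epsilon^2}/h^2\}\big).\tag{2}$$
This gives neither exact recovery without noise nor consistency as $m\to\infty$. The general theory does not fill the gap, because (1) is bounded and so cannot be globally restricted strongly convex.

Other related work takes different routes. Wang, Zhou and Lin (2023) analyze the global minimizer as $h\to0$, for a smooth noise density bounded below on its support. Fan, Hu, Wu and Zhou (2016) prove fixed-bandwidth consistency of the Rényi-entropy analogue for two special model classes. Optimal rates under heavy tails are known for Huber and absolute losses, through convex programs or particular algorithms (Elsener and van de Geer, 2018; Shen, Li, Cai and Xia, 2023). Mei, Bai and Montanari (2018) obtain landscapes of nonconvex M-estimators on a bounded ball from uniform convergence of derivatives. We use that idea, although (1) is not a sum of independent terms and our domain is unbounded.

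This paper makes three contributions.

(1) For Gaussian measurements, we replace (2) by the optimal rate $\sigma\sqrt{nr/m}$. Any other second-order critical point is very far away and has a larger loss than the origin (Theorem 3.3).

(2) For deterministic operators, we prove an error bound proportional to the noise level for every $\delta<\delta^*$ (Theorem 3.1). The threshold cannot be raised (Proposition 4.1).

(3) We construct arbitrarily distant local minimizers, even with $\delta=0$. Hence (2) cannot hold for all local minimizers with constants depending only on $\delta,\epsilon,h$ (Proposition 5.1).

## 2 Preliminaries

Throughout, $1\le r^*\le r\le n$, $k=r+r^*$ and $m\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Norms on $\mathbb R^m$ are normalized: $\|v\|_p^p=\frac1m\sum_i|v_i|^p$. The empirical standard deviation and covariance, with the same normalization, are $\operatorname{sd}$ and $\operatorname{cov}$. We write $v_{ij}=v_i-v_j$.

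Let $\mathbb S_k$ be the set of symmetric matrices of rank at most $k$, and let
$$\|G\|_{(k)}=\sup\{\langle G,V\rangle: V\in\mathbb S_k,\ \|V\|_F=1\}.$$
A *second-order point* is an $X$ at which $X\mapsto\hat g(XX^\top)$ has zero gradient and positive semidefinite Hessian. Every local minimizer is a second-order point.

### 2.1 The Kernel Loss

For $z\in\mathbb R^m$, define
$$K_{ij}=e^{-z_{ij}^2},\qquad S_i=\sum_jK_{ij},\qquad W_{ij}=\frac{K_{ij}}{S_i},\qquad \ell(z)=-\frac1m\sum_i\log\frac{S_i}m .$$
Then $\hat g(M)=\ell((\mathcal A(M)-y)/h)$ and $0\le\ell\le\log m$. Dividing $\mathcal A$, $w$ and $h$ by $\sqrt m$ leaves $\hat g$ unchanged and gives the normalization of Song and Ma. Their $\epsilon$ is thus a bound on our $\|w\|_2$.

### 2.2 RIP Conditions

The loss ignores a common shift of the residuals. It therefore sees $\mathcal A$ only through the centered operator $\mathcal A_0$, whose matrices are $A_i-\frac1m\sum_jA_j$. We say that the *$\delta$-RIP* holds if
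$$(1-\delta)\|V\|_F^2\le\|\mathcal A_0(V)\|_2^2\le(1+\delta)\|V\|_F^2\qquad\text{for all }V\in\mathbb S_k .$$
Centering is necessary. If $n=1$ and all $A_i=1$, then $\mathcal A$ is an isometry but $\hat g$ is constant.

To tolerate gross outliers, the measurements must also be spread out. For $\kappa\ge1$, call $\mathcal A$ *$(\kappa,\eta)$-flat* if every unit $V\in\mathbb S_k$ admits a splitting
$$\mathcal A_0(V)=v^\flat+v^\sharp,\qquad\|v^\flat\|_4\le\kappa,\qquad\|v^\sharp\|_2\le\eta .$$

### 2.3 Lemmas on the Noise

We measure the noise by a trimmed standard deviation:
$$\sigma_h(w)^2=\min_{O\subseteq[m],\ \mu\in\mathbb R}\Big\{\frac1m\sum_{i\notin O}(w_i-\mu)^2+h^2\,\frac{|O|}m\log\frac{em}{|O|}\Big\}.\tag{3}$$
The second term is zero for empty $O$. We write $\sigma=\sigma_h(w)$. The definition gives
$$\sigma\le\min\{\operatorname{sd}(w),h\},\qquad\sigma_h(w+v)\le\sigma_h(w)+\|v\|_2 .$$

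**Lemma 2.1 (Derivatives of the kernel loss).** Let $z,v,v'\in\mathbb R^m$, $s=\sigma_1(z)$ and $H=D^2\ell(z)$.

- **(a)** $|D\ell(z)[v]|\le Cs\|v\|_2$.
- **(b)** $H[v,v]\le C\|v\|_2^2$, and $|H[v,v']|\le C\log m\,\|v\|_2\|v'\|_2$.
- **(c)** $|H[v,v']-4\operatorname{cov}(v,v')|\le Cs^{1/4}\|v\|_2\|v'\|_4$.
- **(d)** If $v=v^\flat+v^\sharp$, then $H[v,v]\le4\operatorname{sd}(v)^2+C(s\|v^\flat\|_4^2+\|v^\sharp\|_2^2)$.
- **(e)** If $\max_{i,j}|z_{ij}|\le b\le1$, then $|H[v,v']-4\operatorname{cov}(v,v')|\le Cb^2\|v\|_2\|v'\|_2$.

Appendix A contains the proof. Unlike the estimates of Song and Ma, parts (a)–(d) need no bound on the residuals and no lower bound on the kernel averages $S_i/m$.

## 3 Main Result

We begin with a deterministic statement, in which the noise may depend on $\mathcal A$.

**Theorem 3.1 (Recovery under RIP).** Suppose the $\delta$-RIP holds with $\Delta:=\delta^*-\delta>0$. Let $X$ be a second-order point and $M=XX^\top$. Assume one of the following.

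- **(A) Bounded residuals.** Any two entries of $w$ differ by at most $B$, the same holds for $y-\mathcal A(M)$, and $h\ge CB/\sqrt\Delta$. In this case put $\eta=0$.
- **(B) Unbounded residuals.** The operator is $(\kappa,\eta)$-flat with $\eta\le c\Delta$, and $\sigma+\|M-M^*\|_F\le c(\Delta/\kappa)^4h$.

Then
$$\|M-M^*\|_F\le\frac C\Delta\Big(h^2\|\nabla\hat g(M^*)\|_{(k)}+\eta\sigma\Big)\le\frac{C\sigma}\Delta .$$

**Corollary 3.2.** Suppose the $\delta$-RIP holds with $\Delta>0$, that $\|w\|_2\le\epsilon$, and that $h/\sqrt m\ge C(\|M^*\|_F+\epsilon)/\sqrt\Delta$. Then every second-order point with $\hat g(XX^\top)\le\hat g(0)$ satisfies $\|XX^\top-M^*\|_F\le C\epsilon/\Delta$.

Both are proved in Appendix B. The quantity $h/\sqrt m$ is the bandwidth in the normalization of Song and Ma. The constant term of (2) has disappeared, the threshold is $\delta^*\ge1/2$, and no Hessian assumption is made. The order $\epsilon$ is optimal for worst-case noise: if $w=t\mathcal A(M^*)$ with $t>0$, then $(1+t)M^*$ is a global minimizer.

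When the noise is independent of the measurements, much more is true.

**Theorem 3.3 (Optimal rate and global landscape).** There are absolute constants $c_0,\rho_0,c,C>0$ with the following property. Let the $A_i$ be independent with i.i.d. $N(0,1)$ entries. Let $w$ be any fixed vector with $\sigma\le c_0h$, and let $d\ge nr$ and $m\ge Cd$. With probability at least $1-e^{-d}$, the following hold for all second-order points $X$, with $M=XX^\top$.

- **(A)** If $\|M-M^*\|_F\le\rho_0h$, then
$$\|M-M^*\|_F\le C\sigma\sqrt{d/m}.\tag{4}$$
- **(B)** Suppose also that $m\ge Cd\,(\log m)^3\,(1+\|M^*\|_F/h)^6$, and put $\beta=\sqrt{d(\log m)^3/m}$. Then either (4) holds, or both
$$\|M-M^*\|_F\ge\frac{ch}\beta\qquad\text{and}\qquad\hat g(M)\ge\hat g(0)+c\log\frac1\beta .$$

In case (B), every second-order point with $\hat g(M)\le\hat g(0)$ therefore satisfies (4). This includes the global minimizers, which exist.

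The proof is in Appendix C. Its central step shows that the expected loss increases with the distance to $M^*$ far beyond the scale $h$, wherever the outliers lie.

### 3.1 Choice of the Bandwidth

The condition $\sigma\le c_0h$ can be met for every noise law. Fix $\varepsilon_0\in(0,1)$ with $\varepsilon_0\log(e/\varepsilon_0)\le c_0^2/2$. Let the $w_i$ be i.i.d. and independent of $\mathcal A$, and let $q>0$ be the length of an interval of probability at least $1-\varepsilon_0/2$.

By Hoeffding's inequality, at most $\varepsilon_0m$ entries fall outside this interval, with probability $1-e^{-cm}$. Then $\sigma\le c_0h$ for all $h\ge\sqrt2q/c_0$. Taking $h\asymp q$ and $d=nr$ turns (4) into $Cq\sqrt{nr/m}$. This covers Cauchy, skewed and discrete noise.

The factor $(1+\|M^*\|_F/h)^6$ and the logarithms can be avoided by lowering the bandwidth in stages, as in graduated non-convexity (Blake and Zisserman, 1987).

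**Corollary 3.4.** In the setting of Theorem 3.3, assume only $m\ge Cd$. Let $\hat g_j$ be the loss with bandwidth $2^jh$, and choose $J\ge0$ with $2^Jh\ge3\|M^*\|_F/\rho_0$. Put $X_{J+1}=0$. For $j=J,\dots,0$, let $X_j$ be any second-order point of $\hat g_j$ in the connected component of
$$\{X:\hat g_j(XX^\top)\le\hat g_j(X_{j+1}X_{j+1}^\top)\}$$
that contains $X_{j+1}$. With probability at least $1-e^{-d}$, such points exist and $X_0X_0^\top$ satisfies (4).

### 3.2 Comparison with the MSE Loss

The table takes $r=r^*$ and suppresses constants.

| Property | Kernel loss (Song and Ma) | Kernel loss (this paper) | MSE loss |
|---|---|---|---|
| RIP threshold | about $1/3$ | $1/2$, sharp | $1/2$, sharp |
| Error without noise | $O(1)$ | $0$ | $0$ |
| Error under RIP | $\max\{1,\epsilon e^{-\epsilon^2}/h^2\}$ | $\sigma/\Delta$ | $\lVert w\rVert_2/\Delta$ |
| Error for Gaussian measurements | no decay in $m$ | $\sigma\sqrt{nr/m}$ | $\lVert w\rVert_2\sqrt{nr/m}$ |

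Since $\sigma\le\|w\|_2$, our bounds are never worse in order than those for the MSE. For Gaussian noise, (4) has the minimax order of rank-$r$ recovery (Candès and Plan, 2011). For Cauchy noise, $\|w\|_2$ is of order $\sqrt m$, so the MSE bound does not decay, while (4) does.

## 4 The Condition on $\delta$

**Proposition 4.1 (Sharpness).** Let $n\ge k$ and $\delta^*<\delta<1$. There is a noiseless instance with the $\delta$-RIP and $\|M^*\|_F=1$ such that, for all large $h$, some local minimizer has $\hat g(M)<\hat g(0)$ and $1\le\|M-M^*\|_F\le2$.

The proof, in Appendix D, transfers the MSE example of Zhang (2025), also given as Example 2 of McRae and Zhang (2026). It shows that Theorem 3.1 and Corollary 3.2 fail above $\delta^*$.

## 5 Distant Local Minimizers

**Proposition 5.1.** Let $n=r=1$, $M^*=1$ and $h>0$.

- **(A)** For every $\epsilon\in(0,h/4]$ and $T>0$, there is an instance with $\mathcal A=\mathcal A_0$, $\delta=0$, $\|w\|_2\le\epsilon$ and $\hat g''(M^*)>0$ that has a local minimizer with $|M-M^*|\ge T$.
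- **(B)** Take Gaussian measurements and $w=(L,0,\dots,0)$. For fixed $m$ and $T$, a local minimizer with $|M-M^*|\ge T$ exists with probability at least $1-1/m-o(1)$ as $L\to\infty$.

The proof is in Appendix D. Part (A) shows that a restriction on the minimizer, as in Theorem 3.1, is unavoidable. In part (B) we have $\sigma^2\le h^2\log(em)/m$, so the second alternative of Theorem 3.3(B) does occur.

## 6 Conclusion

The kernel loss has the same RIP threshold as the MSE. For Gaussian measurements it attains the optimal rate without moment assumptions, at every second-order point whose loss is at most that of the origin.

Three questions remain open. We do not know whether the exponent 6 and the logarithms in Theorem 3.3(B) are needed. Our proof tolerates only a small absolute fraction of gross outliers. Finally, it does not cover bandwidths far below the noise scale.

## References

- Blake, A. and Zisserman, A. (1987). *Visual Reconstruction*. MIT Press.
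- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57.
- Devroye, L. and Wagner, T. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.
- Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. *Ann. Statist.* 46.
- Fan, J., Hu, T., Wu, Q. and Zhou, D.-X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.* 41.
- Ma, Z. and Sojoudi, S. (2023). Noisy low-rank matrix optimization: geometry of local minima and convergence rate. *AISTATS*.
- McRae, A. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.
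- Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.
- Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.
- Song, X. and Ma, Z. (2025). Matrix sensing with kernel optimal loss: robustness and optimization landscape. arXiv:2511.02122.
- Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* 8.
- Wang, X., Zhou, L. and Lin, H. (2023). Deep regression learning with optimal loss function. arXiv:2309.12872.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Zhang, R. Y. (2025). Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. *SIAM J. Optim.*; arXiv:2104.10790.

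# Appendix

In Appendices A–C we divide $M$, $M^*$ and $w$ by $h$, so that $h=1$. We also replace $w$ by $-w$, which preserves $\sigma$. With $E=M-M^*$, this gives
$$\hat g(M)=\ell(w+\mathcal A(E))=\ell(w+\mathcal A_0(E)).$$

## A Proof of Lemma 2.1

We use a form of the covering argument from kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980).

**Lemma A.1.** For any finite family $(z_i)$, let $N_i=\#\{j:|z_{ij}|\le1\}$. For all $x\in\mathbb R$ and $\tau\ge1$,
$$\sum_i\frac{e^{-(z_i-x)^2/\tau^2}}{S_i}\le e\sum_i\frac{e^{-(z_i-x)^2/\tau^2}}{N_i}\le C\tau .$$

*Proof.* We have $S_i\ge N_i/e$. The sum of $1/N_i$ over the points of any unit interval is at most 1. Now sum over a partition of $\mathbb R$ into unit intervals. ∎

Let $\pi(i,j)=W_{ij}/m$ and $\pi_0(i,j)=1/m^2$. Both are probability measures on pairs. Lemma A.1 and the identity $\sum_jW_{ij}e^{z_{ij}^2}=m/S_i\le m$, followed by Jensen's inequality, give
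$$\sum_iW_{ij}e^{z_{ij}^2/2}\le C\quad\text{for all }j,\qquad\sum_jW_{ij}z_{ij}^2\le\log m\quad\text{for all }i.\tag{5}$$
In particular, both marginals of $\pi$ are at most $C/m$. Hence
$$\|v_{ij}\|_{L^p(\pi)}\le C\|v\|_p,\qquad\mathbb E_\pi e^{z_{ij}^2/2}\le C .$$

We next show that $\nu=|\pi-\pi_0|$ satisfies
$$\mathbb E_\pi z_{ij}^2\le Cs^2,\qquad\sum_{i,j}\nu(i,j)\le Cs^2.\tag{6}$$
Take the optimal $O,\mu$ in (3), and let $\varepsilon=|O|/m$. Pairs avoiding $O$ contribute at most $C\|(z-\mu)1_{O^c}\|_2^2$ to $\mathbb E_\pi z_{ij}^2$. The other pairs have $\pi$-mass at most $C\varepsilon$. By the exponential moment, they contribute at most $C\varepsilon t+Ce^{-t/2}$ for any $t\ge0$. If $\varepsilon>0$, take $t=2\log(1/\varepsilon)$. This proves the first bound.

For the second bound, $S_i\le m$ gives $\pi\ge K_{ij}\pi_0$. So
$$\sum\nu=2\sum(\pi_0-\pi)_+\le2\,\mathbb E_{\pi_0}\min(z_{ij}^2,1)\le Cs^2 .$$

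Differentiating $\ell$ yields
$$D\ell(z)[v]=2\mathbb E_\pi z_{ij}v_{ij},\qquad H[v,v']=2\mathbb E_\pi v_{ij}v'_{ij}-4\Gamma[v,v'],$$
where $\Gamma[v,v']=\mathbb E_\pi\operatorname{Cov}_\pi(z_{ij}v_{ij},z_{ij}v'_{ij}\mid i)$. Note that $\Gamma[v,v]\ge0$ and $2\mathbb E_{\pi_0}v_{ij}v'_{ij}=4\operatorname{cov}(v,v')$.

**(a)** Apply Cauchy–Schwarz and (6).

**(b)** For the first claim, drop $\Gamma$. For the second, (5) gives $\mathbb E_\pi z_{ij}^2v_{ij}^2\le2\mathbb E_\pi z_{ij}^2(v_i^2+v_j^2)\le C\log m\,\|v\|_2^2$. Then apply Cauchy–Schwarz.

**(c)** Hölder's inequality and (6) give $\sum\nu\,|v_{ij}v'_{ij}|\le Cs^{1/2}\|v\|_2\|v'\|_4$. Applying Hölder and conditional Jensen to both terms of the covariance gives
$$|\Gamma[v,v']|\le C\|z_{ij}\|_{L^8(\pi)}^2\|v\|_2\|v'\|_4 .$$
Finally, $\mathbb E_\pi z_{ij}^8\le(\mathbb E_\pi z_{ij}^2\ \mathbb E_\pi z_{ij}^{14})^{1/2}\le Cs$, and $s\le1$.

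**(d)** We have $H[v,v]\le4\operatorname{sd}(v)^2+4\sum\nu\,((v^\flat_{ij})^2+(v^\sharp_{ij})^2)$. Use Cauchy–Schwarz and (6) for $v^\flat$, and $\nu\le\pi+\pi_0$ for $v^\sharp$.

**(e)** Here $e^{-b^2}\le mW_{ij}\le e^{b^2}$, so $\nu\le2b^2\pi_0$. Also $|\Gamma[v,v']|\le Cb^2\|v\|_2\|v'\|_2$. ∎

## B Proof of Theorem 3.1 and Corollary 3.2

### B.1 A Lemma on Second-Order Points

The next lemma reformulates the argument of Zhang (2025), and (7) is his "valid inequality". We include a proof because we need a version that assumes only an upper bound on the Hessian at one point.

Put $\omega=\sqrt{r^*/r}$ and $\gamma(x)=(x+\sqrt{x^2+4})/2\le1+x$.

**Lemma B.1.** Let $\phi$ be a $C^2$ function on symmetric matrices, and let $X$ be a second-order point of $\phi(XX^\top)$. Write $M=XX^\top$ and $G=\nabla\phi(M)$. Suppose $D^2\phi(M)[V,V]\le L\|V\|_F^2$ on $\mathbb S_2$, where $L\ge1$. Let $\Pi$ project onto $\operatorname{range}M+\operatorname{range}M^*$. Then
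$$\|E\|_F\le\gamma(L\omega)\,\|\Pi(G-E)\Pi\|_F .$$

*Proof.* Let $P$ project onto $\operatorname{range}X$, let $Q=\mathrm{Id}-P$, and let $\lambda=\lambda_{\min}(X^\top X)$ have unit eigenvector $u_0$. The first-order condition is $GX=0$, so $G=QGQ$. For a unit $u\in\operatorname{range}Q$, the second-order condition in the direction $uu_0^\top$ gives $u^\top Gu\ge-L\lambda$.

Put $N=QM^*Q$ and $T=E+N$, so that $QTQ=0$. Define
$$s=\|T\|_F,\qquad a=\|N\|_F,\qquad b=\lambda\operatorname{tr}N/a,$$
with $b=0$ if $a=0$. Then $\|E\|_F^2=s^2+a^2$, and
$$\langle G-E,T\rangle=-s^2,\qquad\langle G-E,N\rangle\ge a(a-Lb).$$
The matrices $T$ and $N$ are orthogonal and supported on the range of $\Pi$. Therefore $\|\Pi(G-E)\Pi\|_F^2\ge s^2+(a-Lb)_+^2$.

We claim that
$$\min(a,b)\le\omega s.\tag{7}$$
We may assume $a,\lambda>0$. Write $M^*=ZZ^\top$ with $Z\in\mathbb R^{n\times r^*}$, and set $Y=Z^\top PZ$ and $D=Z^\top QZ$. Then $\|D\|_F=a$ and $\lambda\operatorname{tr}D=ab$. The Hoffman–Wielandt inequality on the range of $P$ gives
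$$s^2=\|M-PM^*P\|_F^2+2\langle Y,D\rangle\ge(r-r^*)\lambda^2+\|(\lambda\mathrm{Id}-Y)_+\|_F^2+2\langle Y,D\rangle .$$
For $t=\min(1,b/a)$, we have $\|(\lambda\mathrm{Id}-Y)_+\|_F^2\ge2t\langle\lambda\mathrm{Id}-Y,D\rangle-t^2a^2$. Thus
$$s^2\ge(r-r^*)\lambda^2+2tab-t^2a^2\ge(r-r^*)\lambda^2+\min(a,b)^2 .$$
Since $b\le\lambda\sqrt{r^*}$, this proves (7).

By (7) and $L\ge1$, we have $(a-Lb)_+\ge p:=(a-L\omega s)_+$. Hence
$$\|E\|_F^2\le(p+L\omega s)^2+s^2\le\gamma(L\omega)^2(p^2+s^2),$$
because $\gamma(x)$ is the operator norm of $\begin{pmatrix}1&x\\0&1\end{pmatrix}$. ∎

### B.2 Proof of Theorem 3.1

We show that every unit $V\in\mathbb S_k$ satisfies
$$\Big|\tfrac14\langle\nabla\hat g(M)-\nabla\hat g(M^*),V\rangle-\operatorname{cov}(\mathcal A(E),\mathcal A(V))\Big|\le\tfrac\Delta2\|E\|_F+C\eta\sigma,\tag{8}$$
$$\tfrac14D^2\hat g(M)[V,V]\le1+\delta^*.\tag{9}$$
Neither estimate uses criticality of $X$. Let $z(t)=w+t\mathcal A_0(E)$ for $t\in[0,1]$.

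In case (A), all differences of entries of $z(t)$ are at most $B\le\sqrt\Delta/C$. Integrating Lemma 2.1(e) over $t$ gives (8), and its value at $t=1$ gives (9).

In case (B), $\sigma_1(z(t))\le s:=\sigma+2\|E\|_F$. Split $\mathcal A_0(V)=v^\flat+v^\sharp$. By Lemma 2.1(c), the part $v^\flat$ contributes at most $C\kappa s^{1/4}\|E\|_F$ to (8). For $v^\sharp$, we bound the three terms separately by Lemma 2.1(a) and Cauchy–Schwarz, which gives $C\eta(\sigma+\|E\|_F)$. By Lemma 2.1(d), the left side of (9) is at most $1+\delta+C(\kappa^2s+\eta^2)$. Both estimates follow when $c$ is small.

Now apply Lemma B.1 to $\phi=\hat g/4$ with $L=1+\delta^*$. The number $\gamma(x)$ is the positive solution of $\gamma-1/\gamma=x$, so $\gamma((1+\delta^*)\omega)=1+\omega=1/\delta^*$.

The symmetric matrices with $V=\Pi V\Pi$ form a linear subspace of $\mathbb S_k$ that contains $E$. For unit $V$ in this subspace, the RIP gives $|\operatorname{cov}(\mathcal A(E),\mathcal A(V))-\langle E,V\rangle|\le\delta\|E\|_F$. Together with (8), this yields
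$$\delta^*\|E\|_F\le\big(\delta+\tfrac\Delta2\big)\|E\|_F+\tfrac14\|\nabla\hat g(M^*)\|_{(k)}+C\eta\sigma .$$
Rearranging gives the first bound. Lemma 2.1(a) gives $\|\nabla\hat g(M^*)\|_{(k)}\le C\sigma$, and hence the second. ∎

### B.3 Proof of Corollary 3.2

Let $z=w+\mathcal A(E)$ and $b=\max|z_{ij}|$. Each $i$ has some $j$ with $|z_{ij}|\ge b/2$. Using $-\log x\ge1-x$ at $M$ and Jensen's inequality at $0$,
$$\frac{1-e^{-b^2/4}}m\le\hat g(M)\le\hat g(0)\le2\big(\sqrt2\|M^*\|_F+\epsilon\big)^2 .$$
Also $\max|w_{ij}|\le2\sqrt m\,\epsilon$. The bandwidth condition makes both $b$ and $\max|w_{ij}|$ at most a small multiple of $\sqrt\Delta$. So Theorem 3.1(A) applies. ∎

## C Proof of Theorem 3.3 and Corollary 3.4

We use Gaussian concentration, McDiarmid's inequality and three published facts.

1. For $0<t\le T$, any subset of $\{V\in\mathbb S_k:\|V\|_F\le T\}$ contains a $t$-net of size at most $(CT/t)^{Cnk}$ (Candès and Plan, 2011, Lemma 3.1).
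2. If $m\ge Cnk$, then with probability $1-2e^{-cm}$ the $\frac14$-RIP holds on $\mathbb S_{2k}$ (Candès and Plan, 2011, Theorem 2.3). Centering is harmless, since after a rotation of $\mathbb R^m$ it removes one measurement.
3. Any $N\ge D$ polynomials of degree at most 2 in $D$ variables realize at most $(CN/D)^D$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993).

A difference of two elements of $\mathbb S_k$ is a sum of two orthogonal elements of $\mathbb S_k$. So the supremum of a seminorm over unit $V\in\mathbb S_k$ is at most twice its maximum over a $\frac14$-net. We choose constants so that each event below fails with probability at most $e^{-d}/10$, and we work on the event of fact 2.

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^m$.

### C.1 Proof of Part (A)

Consider the norm
$$\mathsf N(v)=\min_{v=v^\flat+v^\sharp}\big(\|v^\flat\|_4+\sqrt{m/d}\,\|v^\sharp\|_2\big).$$
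It is $d^{-1/2}$-Lipschitz for the unnormalized Euclidean norm, and $\mathbb E\,\mathsf N(\xi)\le\mathbb E\|\xi\|_4\le2$. Thus $\mathbb P(\mathsf N(\xi)>2+t)\le e^{-dt^2/2}$. A union bound over a net gives $\mathsf N(\mathcal A(V))\le C$ for all unit $V\in\mathbb S_k$. Centering at most doubles $\mathsf N$, so $\mathcal A$ is $(C,C\sqrt{d/m})$-flat.

For a fixed unit $V$, the variable $\langle\nabla\hat g(M^*),V\rangle=D\ell(w)[\mathcal A(V)]$ is centered Gaussian. By Lemma 2.1(a), its variance is at most $C\sigma^2/m$. Another union bound gives $\|\nabla\hat g(M^*)\|_{(k)}\le C\sigma\sqrt{d/m}$.

Take $\delta=\frac14$, so that $\Delta\ge\frac14$. There is an absolute $\rho_0\in(0,1)$ such that Theorem 3.1(B) applies whenever $\sigma\le\rho_0$ and $\|E\|_F\le\rho_0$. Its conclusion is (4). The constant $\rho_0$ is now fixed. ∎

### C.2 The Expected Loss

Define $\Psi(\rho)=\mathbb E\,\ell(w+\rho\xi)$, so that $\mathbb E\,\hat g(M)=\Psi(\|E\|_F)$.

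**Lemma C.1.** There are absolute $c_1,c_2>0$ such that, if $\sigma\le c_1$ and $m\ge4$, then
$$\rho\,\Psi'(\rho)\ge c_2\qquad\text{for }\rho_0\le\rho\le m .$$

*Proof.* Let $c_1\le1/4$. With the optimal $\mu$ in (3), put $I=\{i:|w_i-\mu|\le\sqrt{c_1}\}$ and $O=[m]\setminus I$. Markov's inequality gives $|O|\le2c_1m$.

Let $z=w+\rho\xi$. For $J\subseteq[m]$, write $S_i^J=\sum_{j\in J}K_{ij}$ and $F(J)=\sum_{i\in J}\log S_i^J$. Then
$$m\,\ell(z)=m\log m-F(I)+U,\qquad U=F(I)-F([m]).$$
We show that $-F(I)$ contributes at least $cm$ to $m\rho\Psi'(\rho)$, while $U$ removes at most $C\sqrt{|O|m}$.

*Step 1: the main term.* Since $2x(x-x')\ge x^2-x'^2$ and $w_{ij}^2\le4c_1$ on $I$,
$$-\rho\,\partial_\rho F(I)=2\sum_{i,j\in I}\frac{K_{ij}}{S_i^I}z_{ij}(z_{ij}-w_{ij})\ge\sum_{i,j\in I}\frac{K_{ij}z_{ij}^2}{S_i^I}-4c_1m .$$
Fix distinct $i,j\in I$. We have $\mathbb E[S_i^I\mid z_i,z_j]\le2+m/\rho\le3m/\rho$. Since $\rho\ge\rho_0$ and $|w_{ij}|\le1$, the density of $z_{ij}$ is at least $c/\rho$ on $[1,2]$. Hence $\mathbb E K_{ij}z_{ij}^2\ge c/\rho$. Conditional Jensen now gives $\mathbb E[K_{ij}z_{ij}^2/S_i^I]\ge c/m$, and therefore
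$$-\rho\,\partial_\rho\mathbb EF(I)\ge(c-4c_1)m.\tag{10}$$

*Step 2: deleting one point.* Let $U^{(i)}$ be $U$ computed without the point $i$. It does not depend on $\xi_i$. Differentiating the Gaussian density gives
$$\rho\,\partial_\rho\mathbb EU=\sum_i\mathbb E\big[U(\xi_i^2-1)\big]=\sum_i\mathbb E\big[(U-U^{(i)})(\xi_i^2-1)\big].\tag{11}$$
For $i\in J$,
$$F(J)-F(J\setminus\{i\})=\log S_i^J+b_i^J,\qquad b_i^J=\sum_{j\in J\setminus\{i\}}\log\frac{S_j^J}{S_j^J-K_{ij}} .$$
In this sum $S_j^J-K_{ij}\ge1\ge K_{ij}$, so $S_j^J-K_{ij}\ge S_j^J/2$. The $j$th term is thus at most $2K_{ij}/S_j^J$, and Lemma A.1 gives $0\le b_i^J\le C$. We write $b_i=b_i^{[m]}$.

*Step 3: indices in $I$.* Here $U-U^{(i)}=-\log(1+S_i^O/S_i^I)+b_i^I-b_i$. Lemma A.1, applied to the family $I$ with $x=z_j$ for each $j\in O$, gives
$$\sum_{i\in I}S_i^O/S_i^I\le C|O|.\tag{12}$$
For $j\in I\setminus\{i\}$, the $j$th terms of $b_i^I$ and $b_i$ differ by
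$$\log\Big(1+\frac{K_{ij}S_j^O}{(S_j^I-K_{ij})S_j}\Big)\le\frac{2K_{ij}}{S_j^I}\cdot\frac{S_j^O}{S_j}.$$
Summing over $i\in I$, and adding the terms of $b_i$ with $j\in O$, we obtain
$$\sum_{i\in I}|b_i^I-b_i|\le2\sum_{j\in I}\frac{S_j^O}{S_j}+2|O|\le C|O| .$$
Combine this with $|b_i^I-b_i|\le C$, the inequality $\log^2(1+x)\le x$, and (12). It follows that $\sum_{i\in I}(U-U^{(i)})^2\le C|O|$. By Cauchy–Schwarz, these indices contribute at least $-C\sqrt{|O|m}$ to (11).

*Step 4: indices in $O$.* Here $U-U^{(i)}=-\log S_i-b_i$, and the terms $b_i$ contribute at least $-C|O|$. Since $\mathbb E(\xi_i^2-1)=0$, we may replace $\log S_i$ by $\log(S_i/\bar S_i)$, where $\bar S_i=\mathbb ES_i$. The inequality $\log x\le\sqrt x$ gives
$$(\xi_i^2-1)\log\frac{S_i}{\bar S_i}\le\xi_i^2\sqrt{S_i/\bar S_i}+1_{|\xi_i|\le1}\sqrt{\bar S_i/S_i}.$$
The first term has expectation at most $\sqrt3$.

For the second term, let $\tau=\sqrt{1+4\rho^2}$. A Gaussian integral gives
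$$\bar S_i\le1+\tau^{-1}\sum_je^{-w_{ij}^2/\tau^2}.$$
If $|\xi_i|\le1$, then $|z_i-w_i|\le\tau$, so $w_{ij}^2\ge\frac12(z_i-w_j)^2-\tau^2$. By Lemma A.1 at scale $\sqrt2\tau$,
$$\sum_i1_{|\xi_i|\le1}\frac{\bar S_i}{S_i}\le m+\frac e\tau\sum_j\sum_i\frac{e^{-(z_i-w_j)^2/(2\tau^2)}}{S_i}\le Cm .$$
By Cauchy–Schwarz, the indices in $O$ also contribute at least $-C\sqrt{|O|m}$ to (11).

Together with (10), this gives $\rho\Psi'(\rho)\ge c-4c_1-C\sqrt{c_1}$, where $c$ and $C$ do not depend on $c_1$. Choose $c_1$ small. ∎

### C.3 Uniform Concentration

In this subsection $\beta\le1$.

**Lemma C.2 (Gradients).** With the probability specified above, all $E\in\mathbb S_k$ with $\rho=\|E\|_F\in[\rho_0,m]$ satisfy
$$\Big\|\nabla\hat g(M^*+E)-\frac{\Psi'(\rho)}\rho E\Big\|_{(k)}\le C\beta .$$

*Proof.* Fix $E$ and a unit $V\in\mathbb S_k$. Write $\mathcal A(E)=\rho\xi$ and $\mathcal A(V)=a\xi+\sqrt{1-a^2}\,\xi'$, where $a=\langle E,V\rangle/\rho$ and $\xi'$ is an independent copy of $\xi$. With $z=w+\rho\xi$, the variable $D\ell(z)[\mathcal A(V)]$ has mean $a\Psi'(\rho)$. We bound its fluctuation in three parts.

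First, given $\xi$, the variable $D\ell(z)[\xi']$ is centered Gaussian with variance at most $C/m$.

Second, let $v$ be $\xi$ clipped entrywise to $[-t,t]$, where $t=\sqrt{2\log m}$. The unnormalized Euclidean norm of $\xi-v$ is 1-Lipschitz in $\xi$ and has mean at most 1. By Lemma 2.1(a), $|D\ell(z)[\xi-v]|$ has mean at most $C/\sqrt m$. For $x\ge1$, it is at most $C\sqrt{x/m}$ with probability $1-e^{-x}$.

Third, write $D\ell(z)[v]=\frac2m\sum_j\mu_j$ with $\mu_j=\sum_lW_{jl}z_{jl}v_{jl}$. By (5), $|\mu_j|\le2t\sqrt{\log m}$. The same bound holds for the value $\mu_j^{(i)}$ computed without the point $i$. For $j\ne i$,
$$\mu_j-\mu_j^{(i)}=W_{ji}\big(z_{ji}v_{ji}-\mu_j^{(i)}\big).$$
By the first part of (5), deleting the point $i$ changes $\sum_j\mu_j$ by at most $C\log m$. So $D\ell(z)[v]$ has bounded differences $C\log m/m$ in the coordinates of $\xi$, and McDiarmid's inequality applies.

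Altogether, the deviation from the mean is at most $C\log m\sqrt{x/m}$ with probability $1-Ce^{-x}$. Take $x=Cd\log m$, and a union bound over a $\frac14$-net for $V$ and a $\frac1m$-net for $E$.

By Lemma 2.1(b) and the RIP on $\mathbb S_{2k}$, the gradient is $C\log m$-Lipschitz in $E\in\mathbb S_k$ for the norm $\|\cdot\|_{(k)}$. Its expectation is too, by Lemma 2.1(b) and Cauchy–Schwarz. Passing from the net to all $E$ therefore costs $C\log m/m\le C\beta$. ∎

**Lemma C.3 (Values).** With the probability specified above, all $X\in\mathbb R^{n\times r}$ satisfy
$$\big|\hat g(XX^\top)-\Psi(\|XX^\top-M^*\|_F)\big|\le C .$$

*Proof.* Let $\tilde\ell(z)=-\frac1m\sum_i\log(N_i/m)$. We have $S_i\ge N_i/e$, and Lemma A.1 gives $\sum_iS_i/N_i\le Cm$. By Jensen's inequality, $|\ell-\tilde\ell|\le C$.

Deleting the point $i$ changes $\sum_j\log N_j$ by at most
$$\log m+\sum_{j:|z_{ij}|\le1}\frac2{N_j}\le\log m+C .$$
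So $\tilde\ell$ has bounded differences $C\log m/m$.

Put $z(X)=w+\mathcal A(XX^\top-M^*)$ and $\Xi=\sup_X|\tilde\ell(z(X))-\mathbb E\tilde\ell(z(X))|$. Define $z'(X)$ from independent copies $A_i'$. Then
$$\mathbb E\,\Xi\le\mathbb E\sup_X|\tilde\ell(z(X))-\tilde\ell(z'(X))| .$$
The right side is unchanged if each pair $A_i,A_i'$ is swapped according to an independent fair coin.

Condition on all the matrices. As a function of the coins, the difference depends on $X$ only through which pairs of the $2m$ residuals lie within distance 1. This is determined by the signs of $4m^2$ quadratic polynomials in $X$. By fact 3, there are at most $e^{Cnr\log m}$ such functions.

Each function has mean zero, because flipping all the coins reverses its sign. By bounded differences, each is sub-Gaussian with variance proxy $C(\log m)^2/m$. Hence $\mathbb E\,\Xi\le C\beta$. McDiarmid's inequality for $\Xi$ then gives $\Xi\le C\beta$ with the required probability. ∎

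### C.4 Proof of Part (B)

Take $c_0\le\min(\rho_0,c_1)$ and let $R=1+\|M^*\|_F$. The sample size condition makes $\beta R^3$ smaller than any prescribed absolute constant. Let $X$ be a second-order point and $\rho=\|E\|_F$. By part (A), we may assume $\rho>\rho_0$.

*The point is far away.* We claim that $\rho\ge c_3/\beta$ for an absolute $c_3\in(0,1]$. This is clear if $\rho>m$. Otherwise, Lemmas C.1 and C.2 give
$$\alpha:=\Psi'(\rho)/\rho\ge c_2/\rho^2,\qquad\|\nabla\hat g(M)-\alpha E\|_{(k)}\le C\beta .$$
By Lemma 2.1(b), we may apply Lemma B.1 to $\hat g/\alpha$ with $L=C\rho^2\ge1$. It yields
$$\rho\le(1+C\rho^2)\,C\beta\rho^2\le C\beta\rho^4 .$$
Thus $\rho\ge c\beta^{-1/3}\ge4R$.

In particular $M\ne0$, and
$$\frac{\langle E,M\rangle}{\|M\|_F}\ge\|M\|_F-\|M^*\|_F\ge\rho-2R\ge\frac\rho2 .$$
The first-order condition gives $\langle\nabla\hat g(M),M\rangle=0$. Hence $\alpha\rho/2\le C\beta$, which proves the claim.

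*Far points have a large loss.* Consider any $M=XX^\top$ with $\rho\ge c_3/\beta$. If $\rho\ge m$, then $\mathbb ES_i\le1+m/(2\rho)\le3/2$. Jensen's inequality then gives $\Psi(\rho)\ge\log m-1\ge\Psi(m)-1$.

In all cases, Lemma C.1 therefore gives
$$\Psi(\rho)\ge\Psi(R)+c_2\log\frac{c_3}{\beta R}-1 .$$
By Lemma 2.1(a), $\Psi$ is $C$-Lipschitz, so $\Psi(R)\ge\Psi(\|M^*\|_F)-C$. Using $R\le\beta^{-1/3}$ and Lemma C.3,
$$\hat g(M)-\hat g(0)\ge\tfrac23c_2\log(1/\beta)-C\ge c\log(1/\beta).$$
This also shows that $\{X:\hat g(XX^\top)\le\hat g(0)\}$ is compact, so a global minimizer exists. ∎

### C.5 Proof of Corollary 3.4

The RIP and flatness do not involve the bandwidth, and $\sigma_h(w)/h$ is nonincreasing in $h$. At stage $j$, rescale so that $2^jh=1$. The noise level at this stage is then at most $c_0$.

For $\rho=\|E\|_F\le\rho_0$, integrate (8) along the segment from $M^*$ to $M$. Since $\delta+\Delta/2\le5/8$ and $\|\nabla\hat g_j(M^*)\|_{(k)}\le Cc_0$,
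$$\tfrac3{16}\rho^2-Cc_0\rho\le\tfrac14\big(\hat g_j(M)-\hat g_j(M^*)\big)\le\tfrac{13}{16}\rho^2+Cc_0\rho .$$
For small $c_0$, every point with $\rho=\rho_0$ thus has a larger loss than every point with $\rho\le\rho_0/3$.

Suppose $X_{j+1}$ has $\rho\le\rho_0/3$, as holds for $j=J$. Its component is then compact and lies in $\{\rho<\rho_0\}$. A minimizer over the component is a second-order point, since otherwise a short descent segment would remain in the component. So $X_j$ exists.

By Theorem 3.1(B), every choice of $X_j$ has $\rho\le Cc_0\le\rho_0/6$. In the units of the next stage this is at most $\rho_0/3$, which continues the induction. At $j=0$, Theorem 3.3(A) gives (4). ∎

## D Proofs of Propositions 4.1 and 5.1

### D.1 Proof of Proposition 4.1

Take orthogonal projections $P,P^*$ of ranks $r,r^*$ with $PP^*=0$, and let $Q=\mathrm{Id}-P$. Put $V_1=P/\sqrt r$ and $M^*=V_2=P^*/\sqrt{r^*}$. On symmetric matrices, define
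$$\mathcal H(V)=(1+\delta)V-\delta\langle V_1-V_2,V\rangle(V_1-V_2).$$
Its eigenvalues are $1\pm\delta$. Take the coordinates of $\mathcal H^{1/2}$ in an orthonormal basis, each with both signs, and rescale. This gives an operator $\mathcal A=\mathcal A_0$ with $\|\mathcal A(V)\|_2^2=\langle V,\mathcal H(V)\rangle$, so the $\delta$-RIP holds.

Let $f(X)=\frac12\|\mathcal A(XX^\top-M^*)\|_2^2$, and choose $X_0$ with $X_0X_0^\top=\delta V_1$. Since $\mathcal H(\delta V_1-V_2)=-(1-\delta^2)V_2$, the point $X_0$ is critical. Also $f(X_0)=\frac12(1-\delta^2)<f(0)$. Its Hessian satisfies
$$D^2f(X_0)[U,U]\ge2(1+\delta)\Big(\frac\delta{\sqrt r}-\frac{1-\delta}{\sqrt{r^*}}\Big)\|QU\|_F^2+(1-\delta)\|X_0U^\top P+PUX_0^\top\|_F^2 .$$
The first coefficient is positive because $\delta>\delta^*$. So the right side vanishes only for $U=X_0\Omega$ with $\Omega$ skew-symmetric. These are the tangent directions of the orbit of $X_0$ under the orthogonal group.

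Hence $f>f(X_0)$ on the boundary of a small compact tubular neighborhood of this orbit. As $h\to\infty$, the function $\frac{h^2}4\hat g(XX^\top)$ converges to $f$ uniformly on compact sets. For large $h$, it therefore has a local minimizer inside the neighborhood, with loss below that of the origin. The error of this minimizer is close to $\sqrt{1+\delta^2}\in(1,2)$. ∎

### D.2 Proof of Proposition 5.1

**(A)** Take $m=3$, $w=(-\epsilon,\epsilon,0)$ and
$$(A_1,A_2,A_3)=(b-t,\ b+t,\ -2b),\qquad6b^2+2t^2=3,\quad b,t>0 .$$
The operator is centered and has $\delta=0$. At $M^*$, all $|z_{ij}|\le1/2$. The Hessian formula in Appendix A gives $H[v,v]\ge\mathbb E_\pi(2-4z_{ij}^2)v_{ij}^2>0$ for nonconstant $v$, so $\hat g''(M^*)>0$.

Put $M=1+u/t$. As $t\to0$, the third residual separates from the other two. Uniformly for $u\in[\epsilon/2,2\epsilon]$,
$$\hat g(M)\to\log3-\tfrac23\log\big(1+e^{-4(u-\epsilon)^2/h^2}\big).$$
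The limit has its unique minimum at $u=\epsilon$. For small $t$, there is thus a local minimizer with $M-M^*\ge\epsilon/(2t)\ge T$.

**(B)** With probability $1-1/m$, some $j$ has $A_j<A_1$. Let $u_0=1/(A_1-A_j)$. At $M=1+Lu_0$, residuals $1$ and $j$ coincide, so $\hat g(M)\le\log m-\frac2m\log2$.

At $M=1+Lu_0/2$ and at $M=1+2Lu_0$, almost surely all differences between residuals with distinct indices diverge as $L\to\infty$. At these two points $\hat g(M)\to\log m$. For large $L$, a local minimizer lies between them. ∎
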